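# Exit Times of the Online Gradient Algorithm with Reshuffled Inputs near a Nondegenerate Minimum: the Critical Learning Rate $J^{-1/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online gradient method is studied near a nondegenerate local minimum of a smooth, possibly nonconvex error function, with $J$ examples and a constant learning rate $J^{-1+\varepsilon}\le\eta\le J^{-\varepsilon}$. The dimension is fixed, and the training set approaches a compactly supported distribution as $J\to\infty$. We compare the times that reshuffled and independent inputs need to leave a Lyapunov sublevel set inside the basin, at almost every attainable level. Both times are asymptotically exponential, whereas most fixed orders never leave. The ratio of the two mean times tends to 1 if $\eta\sqrt J\to\infty$. If $\eta\sqrt J\to0$, reshuffling is slower by a factor $\exp\Theta(1/(\eta^2J))$, under a nonvanishing condition that holds for least squares whenever each input admits three labels. When the optimal way out is unique, the limit of the ratio at the critical scale is found exactly.

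**Key words:** online gradient algorithm, stochastic input, random reshuffling, exit time, local minimum, Pi-Sigma neural network.

## 1 Introduction

Pi-Sigma networks (PSN) [16], like other feedforward networks, are commonly trained one example at a time. The examples may be presented in a fixed order (OGM-F), reshuffled in each epoch (OGM-SS), or drawn independently (OGM-CS, for "completely stochastic"). Kang, Xiong, Zhang and Wu [10] studied the convergence of OGM-SS for PSN. They preferred it to OGM-F because randomness lets training leave local minima [7], and they expected reshuffling to restore that ability. Their theorem does not address this expectation. The purpose of this paper is to determine when reshuffling carries the weights away from a minimum as quickly as independent sampling does, and how much is lost otherwise.

The exit problem is classical for Markov processes with small noise [4, 9]. For OGM-CS, Azizian et al. [2] obtained the exponential order of hitting times in nonconvex landscapes. For OGM-SS, convergence of the weights [13] and avoidance of strict saddles [15] have been proved. The correlations within an epoch have been studied through their effect on drift [3] and variance [11], and through continuous-time models [14]. Li [12] examines first exits of momentum methods under samplers with memory. We know of no published comparison of the two exit times, for a general error function, that is accurate to a constant factor.

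Such accuracy is needed here, because in our range both times are $e^{(V+o(1))/\eta}$ with the same $V$. We obtain an asymptotic formula for their ratio without computing either prefactor. The main theorem allows the gradient noise to be degenerate and to depend on the weights.

The critical scale has a simple explanation. An exit is produced by about $1/\eta$ consecutive examples, and independent sampling starts to repeat examples in such a stretch when $1/\eta\approx\sqrt J$. However, the corresponding total variation bound [8] cannot compare events of exponentially small probability. We use instead a multiplicative comparison of the two sampling rules (Lemma 7) and a local limit theorem valid for both (Lemma 8).

## 2 PSN and the Three Input Orders

Let $z^1,\dots,z^J$ be the training examples, and let $\ell(w,z)$ be the error of the weight vector $w\in\mathbb R^d$ on the example $z$. Put $X=-\nabla_w\ell$. The online gradient method with constant learning rate is

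$$w^n=w^{n-1}+\eta X(w^{n-1},z^{j_n}),\qquad n=1,2,\dots \tag{1}$$

Steps $mJ+1,\dots,(m+1)J$ form an epoch.

- In **OGM-CS**, the indices $j_n$ are independent and uniform on $\{1,\dots,J\}$.
- In **OGM-SS**, each epoch uses a new, independent, uniform permutation.
- In **OGM-F**, one uniform permutation is used in every epoch.

All three use the same deterministic training set. The symbols $\mathbb P$ and $\mathbb E$ refer only to the indices.

For a network with output $y(w,\xi)$, an example is a pair $z=(\xi,O)$, and the usual error is

$$\ell(w,z)=\tfrac12\big(O-y(w,\xi)\big)^2+R(w), \tag{2}$$

where $R$ is an optional penalty. A PSN has $y(w,\xi)=g\big(\prod_{i=1}^N(w_i\cdot\xi)\big)$. This output is unchanged when the $w_i$ are multiplied by scalars with product 1. Our results concern nondegenerate minima, so for $N\ge2$ this symmetry must be removed, either by a penalty or by freezing one nonzero weight in each of $N-1$ summation nodes. The proofs use no other feature of the architecture.

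## 3 The Main Theorems

All limits are taken as $J\to\infty$. The training set and $\eta$ may depend on $J$. We need three conditions.

**(A1)** The examples lie in a compact metric space $Z$. Their empirical measure $\mu_J$ converges weakly to a measure $\mu$ with support $Z$. The maps $X$ and $D_wX$ are continuous on $\mathbb R^d\times Z$.

**(A2)** The function $E(w)=\int\ell(w,z)\,d\mu$ has a critical point $w^*$ with positive definite Hessian. On an open set $\Omega\ni w^*$ a $C^2$ function $\psi:\Omega\to[0,\bar a)$ is given such that $\psi(w^*)=0$, the sets $K_a=\{\psi\le a\}$ are compact for $a<\bar a$, and $\nabla\psi\cdot\nabla E>0$ on $\Omega\setminus\{w^*\}$.

**(A3)** $J^{-1+\varepsilon_0}\le\eta\le J^{-\varepsilon_0}$ for some $\varepsilon_0>0$.

For example, one may take $\psi=E-E(w^*)$ on a bounded component of $\{E<E(w^*)+\bar a\}$ whose only critical point is $w^*$. Fix $a\in(0,\bar a)$ and $w^0$ with $\psi(w^0)<a$. The exit time is

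$$\tau=\inf\{n:\ w^n\notin\{\psi<a\}\},$$

written $\tau_{CS}$, $\tau_{SS}$ or $\tau_F$ according to the order. Thus we treat exit from a region inside the basin of attraction. Passage over a saddle on the boundary of the basin is not treated.

A *control* is a measurable family $f=(f_t)_{t\le0}$ of probability densities with respect to $\mu$. Its cost and its equation of motion are

$$I(f)=\int_{-\infty}^0\!\int f_t\log f_t\,d\mu\,dt,\qquad \dot w_t=\int X(w_t,z)f_t(z)\,d\mu(z). \tag{3}$$

Let $V(a)$ be the infimum of $I(f)$ over controls for which (3) has a solution in $K_a$ with $w_{-\infty}=w^*$ and $\psi(w_0)=a$. This is the usual barrier of large deviation theory [2, 9]. It is nondecreasing in $a$, and it is finite for small $a$ unless $X(w^*,\cdot)\equiv0$.

Call $a$ *regular* if $V$ is finite near $a$ and differentiable at $a$. By Lebesgue's theorem on monotone functions, almost every level with $V(a)<\infty$ is regular.

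For regular $a$, let $\mathcal O$ be the set of minimizing controls. For $f\in\mathcal O$ and $s\ge0$, define

$$h_f=\int_{-\infty}^0(f_t-1)\,dt,\qquad 
\kappa_f(s)=\frac12\Big\|\int_{-s}^0(f_t-1)\,dt\Big\|^2+\frac12\Big\|\int_{-\infty}^{-s}(f_t-1)\,dt\Big\|^2, \tag{4}$$

with norms in $L^2(\mu)$. Lemma 5 shows that $\mathcal O\neq\emptyset$ and that these integrals converge. The function $h_f$ measures how much each example is overused during an exit. Let $\kappa_-(s)$ and $\kappa_+(s)$ be the infimum and supremum of $\kappa_f(s)$ over $\mathcal O$, and put

$$\Delta=\frac1{\eta^2J}.$$

**Theorem 1.** *Suppose that (A1)–(A3) hold and that $a$ is regular. Then $\mathbb P(\tau_F=\infty)\to1$. For both OGM-CS and OGM-SS, $\eta\log\mathbb E\tau\to V(a)>0$, and $\tau/\mathbb E\tau$ converges in law to the exponential distribution of mean 1. Moreover,*

$$\frac{\mathbb E\tau_{CS}}{\mathbb E\tau_{SS}}=\frac{1+o(1)}{J}\sum_{r=1}^Je^{-\Delta\kappa_{J,r}}, \tag{5}$$

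*where $\kappa_-(\eta r)-o(1)\le\kappa_{J,r}\le\kappa_+(\eta r)+o(1)$ uniformly in $r$.*

To show that reshuffling is strictly slower, we use one more condition.

**(A4)** $h_f\ne0$ for every $f\in\mathcal O$.

**Theorem 2.** *Under the hypotheses of Theorem 1, let $\mathcal R=\mathbb E\tau_{SS}/\mathbb E\tau_{CS}$.*

*(a) If $\eta\sqrt J\to\infty$, then $\mathcal R\to1$.*

*(b) If (A4) holds, there are constants $c,C>0$ with $c\Delta-o(1)\le\log\mathcal R\le C\Delta+o(1)$. In particular, $\mathcal R\to1$ if and only if $\eta\sqrt J\to\infty$.*

*(c) Suppose that $\mathcal O=\{f\}$. If $\eta\sqrt J\to\alpha\in(0,\infty)$, then*

$$\mathcal R\to\exp\big(\|h_f\|^2/(2\alpha^2)\big).$$

*If $\Delta/\log J\to\infty$, then $\Delta^{-1}\log\mathcal R\to\min_s\kappa_f(s)$.*

*(d) Suppose that $\Delta/\log J\to\infty$ and $\inf_s\kappa_+(s)<\kappa_-(0)$. Then the position of $\tau_{SS}$ within its epoch is $O(1/\eta)=o(J)$ in probability. That is, the exit happens just after a reshuffle.*

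**Proposition 1.** *Under (A1) and (A2), condition (A4) holds at a regular level $a$ in each of the following cases.*

*(a) The error is (2), and every input occurring in $Z$ occurs there with at least three labels.*

*(b) The covariance matrix of $X(w^*,\cdot)$ is nonsingular and $a$ is small enough. If, in addition, $\nabla^2E(w^*)$ is a multiple of the identity, then $\inf_s\kappa_+(s)<\kappa_-(0)$.*

Case (a) includes regression with independent, bounded, continuously distributed label noise.

## 4 Proof of Theorem 1

Write $V=V(a)$ and $\theta=V'(a)$. The letters $c,C$ denote positive constants independent of $J$, and $J$ is always large. A quantity is *negligible* if it is $O(e^{-(V+c)/\eta})$ for some $c>0$. By (A3), $\Delta=o(1/\eta)$ and every power of $J$ is $e^{o(1/\eta)}$.

We begin with two general lemmas. The first is the case of local dependence in [1, Theorem 1]. The second is a replacement argument in the manner of Lindeberg.

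**Lemma 1.** *Let $B_n$ be finitely many events, indexed by integers, such that each $B_n$ is independent of the family $\{B_m:|m-n|>b\}$. Let $\mathcal N=\sum_n1_{B_n}$. Then*

$$|\mathbb P(\mathcal N=0)-e^{-\mathbb E\mathcal N}|\le\sum_{|m-n|\le b}\mathbb P(B_n)\mathbb P(B_m)+\sum_{0<|m-n|\le b}\mathbb P(B_n\cap B_m).$$

**Lemma 2.** *Consider $k$ successive draws, each from a prescribed finite urn. Several draws may share an urn. Let $u_i<1$ be the number of earlier draws from the urn of draw $i$, divided by the size of that urn. Let $\Psi>0$ be a function of the draws such that changing draw $i$ within its urn changes $\log\Psi$ by at most $\vartheta_i\le C$. Let $\mathbb E^{(i)}$ refer to making the first $i$ draws without replacement and the rest independently from the full urns. Then*

$$|\log\mathbb E^{(i)}\Psi-\log\mathbb E^{(i-1)}\Psi|\le e^Cu_i\vartheta_i .$$

*Proof.* The draws other than the $i$-th have the same joint law in both expectations, so fix them. The average of $\Psi$ over the full urn is $1-u_i$ times its average over the unused part, plus $u_i$ times its average over the used part. Hence the ratio of the full average to the unused average lies between $1-u_i+u_ie^{-\vartheta_i}\ge e^{-u_i\vartheta_i}$ and $1+u_i(e^{\vartheta_i}-1)$. ∎

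Next we confine the iteration. Choose $a<a_1<a_2<a_3<\bar a$ and a smooth cutoff $\omega$ that equals 1 on $K_{a_1}$ and 0 outside $K_{a_2}$. Replace $X$ by $\omega X-(1-\omega)\nabla E$. This changes neither $\tau$, nor the barriers up to level $a_1$, nor the identity $\int X\,d\mu=-\nabla E$. The set $K=K_{a_3}$ is now forward invariant under (3) and under every step (1).

A *window* is a sequence $\zeta=(\zeta_1,\dots,\zeta_k)\in Z^k$, numbered backward in time. Let $W(\zeta)$ be the result of applying $\zeta_k,\dots,\zeta_1$, in this order, starting from $w^*$. Put

$$\rho(z,z')=\max_{w\in K}|X(w,z)-X(w,z')|.$$

**Lemma 3.** *(a) If $I(f)<\infty$, then (3) has exactly one solution $w^f$ in $K$ on $(-\infty,0]$, and $w^f_{-\infty}=w^*$. The solution of*

$$\dot q_t=-\Big(\int D_wX(w^f_t,z)f_t(z)\,d\mu\Big)^{T}q_t,\qquad q_0=\nabla\psi(w_0^f), \tag{6}$$

*satisfies $|q_t|\le Ce^{CI(f)+ct}$.*

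*(b) There are a length $k$ with $\eta k\asymp\log^2J$ and a set of "good" windows with the following properties. A window with independent entries of law $\mu_J$ is good except with probability at most $e^{-(V+1)/\eta}$. Applying a good window $\zeta$ to any point of $K$ gives $W(\zeta)+o(\eta^2)$, uniformly. For good $\zeta$ and arbitrary $\zeta'$,*

$$|W(\zeta)-W(\zeta')|\le C\eta D(\zeta,\zeta'),\qquad D(\zeta,\zeta')=\sum_{i=1}^ke^{-c\eta i}\rho(\zeta_i,\zeta_i'). \tag{7}$$

*Proof.* For $w,w'\in K$ and a unit vector $u$, put

$$G(w,w',u,z)=\int_0^1u^TD_wX(w'+s(w-w'),z)u\,ds+C_1\big[\nabla\psi(w)\cdot X(w,z)+\nabla\psi(w')\cdot X(w',z)\big].$$

The $\mu$-mean of the first term is bounded, and it is uniformly negative when both points are near $w^*$. The mean of the bracket is never positive, and it is uniformly negative when either point is away from $w^*$. So for large $C_1$ we have $\int G\,d\mu\le-4c$ everywhere. Consider

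$$U=\log|w-w'|+C_1\psi(w)+C_1\psi(w'),\qquad u=\frac{w-w'}{|w-w'|}.$$

(a) Along two solutions of (3), Pinsker's inequality gives

$$\dot U=\int Gf_t\,d\mu\le-4c+C\|f_t-1\|_{L^1}\le-c+C\int f_t\log f_t\,d\mu .$$

Thus, from time $s$ to time $t$, distances are multiplied by at most $Ce^{CI(f)-c(t-s)}$. Solutions started at times tending to $-\infty$ therefore converge to a unique solution in $K$. The same computation with $w'=w$ applies to the linearized equation, and it bounds $q$ by duality. On intervals of fixed length in the remote past, $f$ is close to 1 in $L^1$. Since the gradient flow takes $K$ uniformly to $w^*$, we obtain $w^f_{-\infty}=w^*$.

(b) Let a window consist of $\lceil\log^2J\rceil$ blocks of length $\lceil\delta/\eta\rceil$. One step changes $U$ by $\eta G+O(\eta^2)$ and changes $(w,w',u)$ by $O(\eta)$. Fix $\delta$ so small that, for each $z$, the motion during one block changes $G$ by at most $c$.

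Call a block typical if its average of $G(w,w',u,\cdot)$ is at most $-3c$ for all $(w,w',u)$. A typical block lowers $U$ by at least $c\delta$. Any other block, or part of a block, raises $U$ by at most $C$.

By a finite net and Hoeffding's inequality, a block is atypical with probability at most $e^{-c'/\eta}$. Call a window good if it has fewer than $C_2$ atypical blocks. The probability of failure is at most $(\lceil\log^2J\rceil e^{-c'/\eta})^{C_2}$, which is small enough for a large integer $C_2$.

The $i$ most recent entries of a good window multiply distances by at most $Ce^{-c\eta i}$. The case $i=k$ gives the $o(\eta^2)$ bound. For (7), turn $\zeta$ into $\zeta'$ one entry at a time, oldest first. The change at entry $i$ creates a discrepancy of at most $\eta\rho(\zeta_i,\zeta'_i)$, which is then propagated only by entries of $\zeta$. ∎

By (A3), $k=o(J)$. Let $\mathbb P_0$ be the law of a window under OGM-CS. For $1\le r\le J$, let $\mathbb P_r$ be the law of an OGM-SS window that ends at position $r$ of an epoch. Under $\mathbb P_r$, the entries with $i\le r$ and those with $i>r$ are two independent samples without replacement. A window of OGM-F has law $\mathbb P_J$.

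The joint law of any $2k$ or fewer draws of OGM-SS has density at most

$$\prod_{i<2k}(1-i/J)^{-1}\le e^{4k^2/J}=e^{o(1/\eta)} \tag{8}$$

with respect to independent sampling. In particular, bad windows have negligible probability under every $\mathbb P_r$.

**Lemma 4.** *Let $y_0\in K$ be deterministic, or a function of the window ending at step $n$. Let $y_i$ be obtained from $y_0$ by applying the examples of steps $n+1,\dots,n+i$. There is $\sigma>0$ such that, for all three orders and $i\le2k$,*

$$\mathbb P\big(\psi(y_i)\ge a-2\eta\mid y_0\big)\le Ce^{\sigma(\psi(y_0)-a)/\eta-ci}+Ce^{-c/\eta}.$$

*Proof.* Given at most $3k$ immediately preceding examples, the next one has a law within $3k/J$ of $\mu_J$ in total variation. The increments of $u_i=(\psi(y_i)-a)/\eta$ are bounded. Their conditional means are at most $-c$ when $\psi(y_i)\ge a/2$. In the remaining case $u_i\le-a/(2\eta)$. For small $\sigma$, the conditional mean of $e^{\sigma u_{i+1}}$ is therefore at most $(1-c)e^{\sigma u_i}+e^{-c/\eta}$. Iterate this bound and apply Markov's inequality. ∎

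Let $\mathcal M$ be the set of measures on $(-\infty,0]\times Z$ whose time marginal is Lebesgue measure. It is compact and metrizable in the vague topology. Identify a control $f$ with $f_t(z)\,d\mu\,dt$, and put $I=\infty$ on the rest of $\mathcal M$. Being a relative entropy, $I$ is lower semicontinuous. A window defines $\nu^\zeta\in\mathcal M$ by using the example $\zeta_i$ during $(-i\eta,-(i-1)\eta]$ and the measure $\mu$ before time $-k\eta$.

We shall use the following continuity property.

**(C)** If $\nu^\zeta\to f$ and $I(f)<\infty$, then the interpolated trajectory of the window converges to $w^f$ on compact time intervals. The same holds for the solutions belonging to finite-cost controls that converge to $f$.

Indeed, these trajectories are uniformly Lipschitz. Every subsequential limit lies in $K$ and solves the integral form of (3), so it equals $w^f$ by Lemma 3. The same argument gives convergence of the linearized equations and of (6). In particular, $F(f)=\psi(w_0^f)$ is continuous on $\{I<\infty\}$.

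Set $V(0)=0$. Since $a$ is regular, we can fix

$$\Lambda>\sup_{0\le a'<a}\frac{V(a)-V(a')}{a-a'}\ge\theta .$$

**Lemma 5.** *The set $\mathcal O$ is nonempty and compact, and it is the set of minimizers of $I+\Lambda|F-a|$. We have $V>0$ and $\theta>0$. Every $f\in\mathcal O$ has the form*

$$f_t(z)=\frac{\exp(\theta q_t\cdot X(w_t^f,z))}{\int\exp(\theta q_t\cdot X(w^f_t,\cdot))\,d\mu}. \tag{9}$$

*Consequently, uniformly on $\mathcal O$,*

$$|f_t(z)-1|\le Ce^{ct},\qquad |f_t(z)-f_t(z')|\le Ce^{ct}\rho(z,z'). \tag{10}$$

*Proof.* Stopping $w^f$ when it first reaches a level $a'\le a_1$ shows that $F(f)\ge a'$ implies $I(f)\ge V(a')$.

Suppose that $F(f)\ge a$ and $I(f)=V$. Then level $a$ is first reached at time 0. Otherwise the rest of the path would have zero cost, would follow the gradient flow, and would end below $a$. Hence $\mathcal O=\{F=a,\ I=V\}$. This set is nonempty and compact, by lower semicontinuity and (C). The choice of $\Lambda$ gives the assertion about minimizers. Since $F(1)=0$, we have $V>0$.

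Let $f\in\mathcal O$, and let $\tilde f$ be the right side of (9). Put $f^\varepsilon=f+\varepsilon(\tilde f-f)1_{[-S,0]}$. Linearizing (3) gives

$$F(f^\varepsilon)=a+\varepsilon\int_{-S}^0\!\int q_t\cdot X(w_t^f,\cdot)\,(\tilde f_t-f_t)\,d\mu\,dt+o(\varepsilon).$$

Combine $I(f^\varepsilon)\ge V(F(f^\varepsilon))$ with convexity of $I$, and let $\varepsilon\downarrow0$. We obtain

$$0\le\int_{-S}^0\!\int\big[\tilde f_t\log\tilde f_t-f_t\log f_t-\theta q_t\cdot X\,(\tilde f_t-f_t)\big]d\mu\,dt=-\int_{-S}^0\!\int f_t\log\frac{f_t}{\tilde f_t}\,d\mu\,dt .$$

So $f=\tilde f$. If $\theta$ were 0, this would give $f\equiv1$, which is impossible. Finally, (10) follows from the bound on $q$. ∎

We now introduce a smoothed version of the exit event. For $0\le r\le J$, define

$$x(\zeta)=\frac{\psi(W(\zeta))-a}{\eta},\qquad\Phi=e^{-\Lambda|x|},\qquad m_r=\mathbb E_r\Phi,\qquad d\mathbb Q_r=\frac{\Phi}{m_r}\,d\mathbb P_r .$$

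Let $\gamma$ be a positive Lipschitz function on $K$. By (7), $\log(\gamma(W)\Phi)$ is $C$-Lipschitz for $D$ on the good windows. Take its McShane extension to $Z^k$, and truncate it above at $\log\max\gamma$. This gives a bounded function $\Psi>0$ with

$$\Psi=\gamma(W)\Phi\ \text{ on good windows},\qquad|\log\Psi(\zeta)-\log\Psi(\zeta')|\le CD(\zeta,\zeta')\ \text{ on }Z^k. \tag{11}$$

Apply Lemma 2 to the draws $\zeta_1,\zeta_2,\dots$, with one copy of the training set as the urn for each epoch. Then $u_i\le i/J$ and $\vartheta_i\le Ce^{-c\eta i}$. Summing over $i>n=\lfloor S/\eta\rfloor$, for a fixed $S\ge0$, gives

$$|\log\mathbb E_r\Psi-\log\mathbb E^{(n)}\Psi|\le C(1+S)e^{-cS}\Delta. \tag{12}$$

**Lemma 6.** *Uniformly in $r$, we have $m_r=e^{-(V+o(1))/\eta}$. For each neighborhood $\mathcal U$ of $\mathcal O$ there is $c>0$ with $\mathbb Q_r(\nu^\zeta\notin\mathcal U)\le e^{-c/\eta}$ for all $r$.*

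*Proof.* For continuous $\varphi$ with compact support,

$$\eta\log\mathbb E_0\exp\Big(\eta^{-1}\!\int\varphi\,d\nu^\zeta\Big)\to\int_{-\infty}^0\log\int e^{\varphi(t,z)}d\mu\,dt .$$

An exponentially tight family whose limiting logarithmic moment generating function is finite and Gateaux differentiable satisfies the large deviation principle, with the Legendre transform as its rate [5, Corollary 4.6.14]. Here $\mathcal M$ is compact, and the transform is $I$ by the variational formula for entropy. Thus $\nu^\zeta$ satisfies this principle under $\mathbb P_0$, with speed $1/\eta$ and rate $I$.

By (C), $\eta\log\Phi$ is arbitrarily close to $-\Lambda|F(f)-a|$ when $J$ is large and $\nu^\zeta$ is close to a finite-cost control $f$. Also $\Phi\le1$ everywhere. Apply the lower bound near a point of $\mathcal O$, and apply the upper bound to finite covers of $\mathcal M$ and of the complement of an open $\mathcal U$. By Lemma 5, this proves both assertions for $r=0$.

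For general $r$, the upper bounds follow from (8). The lower bound on $m_r$ follows from (12) with $S=0$ and $\gamma=1$, because bad windows are negligible and $\Delta=o(1/\eta)$. ∎

**Lemma 7.** *For every positive continuous $\gamma$ on $K$,*

$$\log\frac{\mathbb E_r[\gamma(W)\Phi]}{\mathbb E_0[\gamma(W)\Phi]}=-\Delta\kappa_{J,r}+o(1),\qquad\kappa_-(\eta r)-o(1)\le\kappa_{J,r}\le\kappa_+(\eta r)+o(1),$$

*uniformly in $1\le r\le J$.*

*Proof.* By uniform approximation we may take $\gamma$ Lipschitz. By Lemma 6 we may then replace $\gamma(W)\Phi$ by the function $\Psi$ of (11). Fix $S$ and let $n=\lfloor S/\eta\rfloor$. In view of (12), we have to estimate $\mathbb E^{(n)}\Psi/\mathbb E_0\Psi$.

Partition $Z$ into finitely many cells $A$ of $\rho$-diameter at most $\varepsilon$, with $\mu(A)>0$ and $\mu(\partial A)=0$. Let $\mathcal C$ be the sequence of cells containing $\zeta_1,\dots,\zeta_n$. Among these $n$ entries, let $n_e$ be the number from epoch $e\in\{1,2\}$, and let $n_{e,A}$ be the number of those that lie in $A$. Put

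$$\chi=\frac{\eta^2}2\sum_e\Big(\sum_A\frac{n_{e,A}^2}{\mu_J(A)}-n_e^2\Big)=\frac12\sum_{e,A}\frac{(\eta n_{e,A}-\eta n_e\mu_J(A))^2}{\mu_J(A)} .$$

This quantity is bounded in terms of $S$ and the partition. The ratio of the probabilities of $\mathcal C$ without and with replacement is

$$\prod_e\frac{\prod_A\prod_{i<n_{e,A}}\big(1-\frac{i}{J\mu_J(A)}\big)}{\prod_{i<n_e}(1-\frac iJ)}=\exp\Big(-\Delta\chi+O\Big(\frac nJ+\frac{n^3}{J^2}\Big)\Big)=e^{-\Delta(\chi+o(1))}. \tag{13}$$

Given $\mathcal C$, the first $n$ draws come from urns indexed by the pairs $(e,A)$. For these urns, $\vartheta_i\le C\varepsilon$ and

$$\sum_{i\le n}u_i\le\sum_{e,A}\frac{n_{e,A}^2}{J\mu_J(A)}\le\Delta(2\chi+S^2).$$

Apply Lemma 2 conditionally on $\mathcal C$, and use (13). With $d\mathbb Q=\Psi\,d\mathbb P_0/\mathbb E_0\Psi$, we obtain

$$\frac{\mathbb E^{(n)}\Psi}{\mathbb E_0\Psi}=\int\exp\Big(-\Delta\big[\chi+O(\varepsilon(\chi+S^2))+o(1)\big]\Big)\,d\mathbb Q. \tag{14}$$

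The constant in this $O$-term does not depend on $S$ or on the partition.

By Lemma 6, the windows with $\nu^\zeta$ outside a given neighborhood of $\mathcal O$ have $\mathbb Q$-probability at most $e^{-c/\eta}$. The integrand in (14) is $e^{O(\Delta)}=e^{o(1/\eta)}$, so their relative contribution tends to 0.

Put $s=\min(\eta r,S)$. If the neighborhood is small enough, then each remaining window has $\chi$ within $\varepsilon$ of

$$\frac12\Big\|\pi\!\int_{-s}^0(f_t-1)\,dt\Big\|^2+\frac12\Big\|\pi\!\int_{-S}^{-s}(f_t-1)\,dt\Big\|^2$$

for some $f\in\mathcal O$, where $\pi$ denotes $\mu$-averaging over cells. This holds uniformly in $r$, since the cells have null boundaries and the functions $s\mapsto\nu([-s,0]\times A)$ are 1-Lipschitz. By (10), the displayed expression differs from $\kappa_f(\eta r)$ by at most $C(\varepsilon+e^{-cS})$.

Insert this into (14) and use (12). Let $J\to\infty$, then $\varepsilon\to0$, and then $S\to\infty$. ∎

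To pass from $\Phi$ to the exit event, we need the distribution of $\psi(W)$ on the scale of one step. The next proof uses an exchangeable pair. As in the proof of the renewal theorem in [6, Chapter XI], the limit is identified by translation invariance.

**Lemma 8.** *For any choice of $r=r(J)$, every subsequential limit of the law of $(\nu^\zeta,x)$ under $\mathbb Q_r$, on the compact space $\mathcal M\times[-\infty,\infty]$, has the form*

$$\Pi(df)\otimes c_0e^{-\Lambda|x|-\theta x}\,dx .$$

*Here $\Pi$ is a probability measure on $\mathcal O$ and $c_0$ is the normalizing constant.*

*Proof.* By Lemma 6, a limit has the form $\Pi(df)\Gamma_f(dx)$ with $\Pi(\mathcal O)=1$.

Fix $S$. Choose $i$ uniformly in $\{1,\dots,\lfloor S/\eta\rfloor\}$, and put $t=-\eta i$ and $z=\zeta_i$. Make one more draw $z'$ from the urn of $\zeta_i$. This draw is independent if $r=0$, and is made without replacement otherwise. Let $\zeta'$ be $\zeta$ with $\zeta_i$ replaced by $z'$. Under $\mathbb P_r$, the tuples $(\zeta,i,z,z')$ and $(\zeta',i,z',z)$ have the same law. Therefore, for every continuous $\varphi$,

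$$\mathbb E_r\big[\Phi(\zeta)\,\varphi(\nu^\zeta,x(\zeta),t,z',z)\big]=\mathbb E_r\big[\Phi(\zeta')\,\varphi(\nu^{\zeta'},x(\zeta'),t,z,z')\big]. \tag{15}$$

Since $k=o(J)$, the limit law of $(\nu^\zeta,x,t,z,z')$ under $\mathbb Q_r$ is

$$\Pi(df)\,\Gamma_f(dx)\,S^{-1}dt\,f_t(z)\mu(dz)\,\mu(dz').$$

The difference $x(\zeta')-x(\zeta)$ is bounded in terms of $S$. After the replaced step, the difference of the two trajectories, divided by $\eta$, obeys a linear recursion. By the argument for (C), this recursion converges to the linearization of (3). Hence $x(\zeta')-x(\zeta)$ converges, jointly with the other variables, to

$$v=q_t\cdot\big(X(w_t^f,z')-X(w_t^f,z)\big).$$

By (9), $f_t(z')=e^{\theta v}f_t(z)$.

The function $L(x,v)=e^{\Lambda|x|-\Lambda|x+v|}$ extends continuously by $L(\pm\infty,v)=e^{\mp\Lambda v}$. Divide (15) by $m_r$, pass to the limit, and interchange the names $z,z'$ on the left. Since $\varphi$ is arbitrary, for $\Pi$-almost every $f$ we obtain

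$$e^{\theta v}\int u(x)\,\Gamma_f(dx)=\int u(x+v)L(x,v)\,\Gamma_f(dx),\qquad u\in C[-\infty,\infty], \tag{16}$$

for almost every $(t,z,z')$. As $S$ is arbitrary and $\mu$ has full support, continuity extends (16) to all $t\le0$ and all $z,z'\in Z$.

Because $f\not\equiv1$, some triple gives $v\neq0$. For that pair $z,z'$, the number $v$ is continuous in $t$ and tends to 0 as $t\to-\infty$. So (16) holds for a whole interval of values of $v$.

An atom of $\Gamma_f$ at $\pm\infty$ would require $\theta=\mp\Lambda$, which is false. On $\mathbb R$, (16) says that the locally finite measure $e^{\Lambda|x|+\theta x}\Gamma_f(dx)$ is invariant under an interval of translations. It is therefore a multiple of Lebesgue measure. ∎

**Proof of Theorem 1.** For $n\ge k$, let $x_n$ be the value of $x$ on the window ending at step $n$. If this window is good, Lemma 3 gives

$$\big|x_n-(\psi(w^n)-a)/\eta\big|\le\eta, \tag{17}$$

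whatever the initial point in $K$. Lemma 4, started at $w^0$ and at $w^*$, gives

$$\mathbb P(\tau\le k)\le e^{-c/\eta},\qquad\mathbb P(x_n\ge-2)\le e^{-c/\eta}. \tag{18}$$

Under OGM-F at most $J$ different windows ever occur. With probability tending to 1, all of them are good and have $x<-2$. Hence $\mathbb P(\tau_F=\infty)\to1$.

Now consider the other two orders. Let $r(n)$ be the position of step $n$ in its epoch for OGM-SS, and let $r(n)=0$ for OGM-CS. Let $Y_i^w$ be the random walk whose steps are independent copies of $\nabla\psi(w)\cdot X(w,z)$ with $z\sim\mu$. Define the continuous functions

$$\gamma_j(w)=c_0\int_0^\infty e^{-\theta x}\,\mathbb P\Big(x+\max_{1\le i\le j}Y^w_i<0\Big)dx=\frac{c_0}\theta\,\mathbb E\Big(1-e^{\theta\max_{1\le i\le j}Y_i^w}\Big)_+ .$$

On $\{\psi=a\}$ the steps are bounded and have uniformly negative means. So $\gamma_j$ converges uniformly there as $j\to\infty$. The limit is positive, because such a walk stays negative forever with positive probability. Extend the limit to a positive continuous function $\gamma$ on $K$, and put

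$$\lambda=\frac1J\sum_{n=1}^J\mathbb E_{r(n)}[\gamma(W)\Phi]=e^{-(V+o(1))/\eta}. \tag{19}$$

Fix $t>0$ and let $M=\lfloor t/\lambda\rfloor$. We claim that $\mathbb P(\tau>M)\to e^{-t}$. Note that $M/J\to\infty$ and $\sum_{n\le M}m_{r(n)}=O(1)$. Also, a negligible quantity tends to 0 even after multiplication by $MJ$.

For fixed $j$, put

$$B_n=\{x_n\ge0,\ x_{n+1}<0,\dots,x_{n+j}<0\},\qquad\mathcal N=\sum_{n=k}^M1_{B_n}.$$

Lemma 8 gives $\mathbb P(|x_n|\le\eta)=o(m_{r(n)})$, uniformly in $n$. Thus, with probability tending to 1, all windows up to step $M$ are good and have $|x_n|>\eta$. By (18), we may also assume that $\tau>k$ and that $x_{M+1},\dots,x_{M+j}<0$. On this event, (17) shows that $\tau>M$ if and only if $\mathcal N=0$.

Outside a negligible event, $B_n$ implies $0\le x_n\le C$, and

$$x_{n+i}=x_n+\sum_{l=1}^i\nabla\psi(W)\cdot X(W,z^{j_{n+l}})+o(1),\qquad i\le j,$$

where $W$ belongs to the window ending at step $n$. Given this window, the next $j$ examples are asymptotically independent with law $\mu$. The limit law of $x$ in Lemma 8 has a density and is independent of $f$, so the boundary of the limiting event has probability zero. Applying Lemma 8 and (C) along subsequences, we find that, uniformly in $n$,

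$$\mathbb P(B_n)=m_{r(n)}\Big(\int\gamma_j(W)\,d\mathbb Q_{r(n)}+o(1)\Big).$$

Under $\mathbb Q_r$ the point $W$ concentrates near $\{\psi=a\}$. Hence $\limsup_J|\mathbb E\mathcal N-t|\to0$ as $j\to\infty$.

Different epochs are independent, so Lemma 1 applies with $b=J+2k$. Its first sum is at most $CMJe^{-(2V-o(1))/\eta}$, which tends to 0. For the second sum we distinguish three ranges.

- If $1\le i\le j$, then $B_n\cap B_{n+i}=\emptyset$.
- If $j<i\le2k$, apply Lemma 4 with $y_0=W$, and use Lemma 3 to compare $x_{n+i}$ with $(\psi(y_i)-a)/\eta$. Up to a negligible term, this gives $\mathbb P(B_n\cap B_{n+i})\le Cm_{r(n)}(e^{-ci}+e^{-c/\eta})$.
- If $2k<i\le b$, the two windows are disjoint. By (8), $\mathbb P(B_n\cap B_{n+i})$ is at most $Ce^{o(1/\eta)}m_0^2$ plus a negligible term. It is therefore negligible.

So the second sum is at most $Ce^{-cj}+o(1)$. Letting $J\to\infty$ and then $j\to\infty$ proves the claim.

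The upper bound on $\mathbb P(\tau>M)$ did not use the first estimate in (18), so it is uniform over initial points in $K$. Restarting at epoch boundaries therefore gives a uniform exponential tail for $\lambda\tau$. It follows that $\lambda\mathbb E\tau\to1$.

The function $\gamma$ is the same for OGM-CS and OGM-SS. Hence (19) and Lemma 7 give (5), and the proof is complete. ∎

## 5 Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2.** By (10), the functions $\kappa_f$ are uniformly bounded and uniformly Lipschitz. Also, as $s\to\infty$, we have $\kappa_f(s)\to\kappa_f(0)=\|h_f\|^2/2$ uniformly on $\mathcal O$. Boundedness and (5) give (a) and the upper bound in (b).

By (9), (10) and (C), the map $f\mapsto h_f$ is continuous from the compact set $\mathcal O$ to $C(Z)$. Since $\kappa_f(s)\ge\|h_f\|^2/4$, condition (A4) implies $\inf_s\kappa_-(s)>0$. This gives the lower bound in (b).

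For (c), note that $\eta J\to\infty$. Thus $\kappa_{J,r}=\|h_f\|^2/2+o(1)$ for all but $o(J)$ values of $r$, which proves the first limit. The average in (5) lies between its largest term and $1/J$ times that term, which proves the second.

For (d), choose $s_0>0$ and $S$ such that $\kappa_-(s)\ge\kappa_+(s_0)+2c$ for all $s>S$. If $\tau>k$ and the window ending at $\tau$ is good, then (17) shows that $\Phi$ is bounded below on this window. A union bound and Lemma 7 with $\gamma=1$ give, for fixed $t$,

$$\mathbb P\big(\tau\le t/\lambda,\ \eta r(\tau)>S\big)\le o(1)+Ct\,\frac{\sum_{\eta r>S}m_r}{\sum_{r=1}^Jm_r}\le o(1)+CtJe^{-c\Delta}\to0 .$$

Since $\mathbb P(\tau>t/\lambda)\to e^{-t}$ and $t$ is arbitrary, $\mathbb P(r(\tau)\le S/\eta)\to1$. ∎

**Proof of Proposition 1.** (a) Suppose that $h_f=0$ for some $f\in\mathcal O$. Being continuous, $h_f$ vanishes everywhere on $Z$. Along the optimal path, $X=(O-y)\nabla_wy-\nabla R$. By (9), $\log f_t(\xi,O)$ is affine in $O$, with slope $\theta q_t\cdot\nabla_wy(w_t^f,\xi)$.

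Take three labels of one input $\xi$. The second divided difference of $f_t(\xi,\cdot)$ at these labels is continuous in $t$. It is nonnegative, and it is positive unless the slope is zero. Its integral over $t$ is the corresponding divided difference of $h_f$, which is 0. So the slope vanishes for all $t$ and $\xi$. Then $q_t\cdot X=-q_t\cdot\nabla R$ does not depend on $z$, and $f\equiv1$. This contradicts $V>0$.

(b) Let $\Sigma$ be the covariance matrix, let $H=\nabla^2E(w^*)$, and put $p_t=\theta q_t$. All estimates below hold as $a\downarrow0$ through regular levels, uniformly on $\mathcal O$.

Optimal paths lie in $K_a$, which shrinks to $w^*$. Also $V(a)\to0$, as one sees by applying for a short time a fixed bounded density whose drift at $w^*$ is nonzero. By (9) and the nonsingularity of $\Sigma$,

$$\int f_t\log f_t\,d\mu\ge c\min(|p_t|^2,1).$$

Since $|\dot p_t|\le C|p_t|$, it follows that $\sup_t|p_t|\to0$. Equations (6) and (9) now give

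$$\dot p_t=(H+o(1))p_t,\qquad f_t(z)-1=p_t\cdot X(w^*,z)+o(|p_t|).$$

Therefore $\int_{-\infty}^0|p_t-e^{Ht}p_0|\,dt=o(|p_0|)$, and

$$h_f=(H^{-1}p_0)\cdot X(w^*,\cdot)+o(|p_0|).$$

This is nonzero, because $p_0\ne0$ and $\Sigma$ is nonsingular.

If $H$ is $\beta$ times the identity, the same expansions give $V(a)=(1+o(1))\,p_0^T\Sigma p_0/(4\beta)$ and

$$\kappa_f(s)=\frac{2V(a)}\beta\Big((1-e^{-\beta s})^2+e^{-2\beta s}+o(1)\Big).$$

The bracket tends to 1 at $s=0$ and to $1/2$ at $s=\beta^{-1}\log2$. This proves the last assertion. ∎
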